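# Optimal Black-Box Acceleration of Cycle Spinning: K Shifts Give the Exponent 1 + 2/K

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cycle spinning solves a linear inverse problem by shrinking in $K$ shifted wavelet bases in turn. Kamilov, Bostan, and Unser asked whether it can be accelerated. We determine how much acceleration is available to deterministic methods that use a constant-step pass through the $K\ge2$ shifts, called a sweep, as a black box. Consider a least-squares data term, convex regularizers, a step-size of at most half the inverse Lipschitz constant, and a fixed point within distance $D$ of the start. The best dimension-free bound on the fixed-point residual after $n$ sweeps is then $Dn^{-1-2/K}$, up to absolute constants. The same holds for cyclic projections onto $K$ convex sets. The rate is attained by momentum of fractional order $2/K$. For Lipschitz regularizers and a step-size tuned to $n$, this momentum also minimizes the shift-averaged cost at the rate $\mathcal O(n^{-1/2-1/K})$.**

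***Index Terms*—Acceleration, cycle spinning, cyclic projections, linear inverse problems, oracle complexity.**

## I. Introduction

Many imaging tasks amount to recovering a signal $\mathbf x\in\mathbb R^N$ from noisy data $\mathbf y\approx\mathbf H\mathbf x$. Regularization in a single wavelet basis leaves artifacts tied to the position of the wavelet grid. One therefore averages over the shifts $\mathbf W_1,\dots,\mathbf W_K$ of an orthogonal transform, which gives the cost

$$f(\mathbf x)=\frac1K\sum_{k=1}^KF_k(\mathbf x),\qquad F_k(\mathbf x)=\frac12\|\mathbf y-\mathbf H\mathbf x\|^2+R_k(\mathbf x),\tag{1}$$

$$R_k(\mathbf x)=\|\boldsymbol\Lambda\mathbf W_k\mathbf x\|_1.\tag{2}$$

The diagonal matrix $\boldsymbol\Lambda$ holds nonnegative weights. As in the experiments of [1], the lowpass band may have weight zero.

Cycle spinning [2], [3] performs one step of the iterative shrinkage/thresholding algorithm [3], [4] for each shift. With a step-size $\gamma>0$, one *sweep* maps $\mathbf x_0$ to $\mathrm T\mathbf x_0=\mathbf x_K$, where

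$$\mathbf x_k=\mathrm{prox}_{\gamma R_k}\big(\mathbf x_{k-1}-\gamma\mathbf H^T(\mathbf H\mathbf x_{k-1}-\mathbf y)\big),\qquad k=1,\dots,K.\tag{3}$$

For the choice (2), the proximal map is soft-thresholding in the basis $\mathbf W_k$. In practice, $\gamma$ is commonly held constant, and the reconstruction is a fixed point of $\mathrm T$.

Iteration (3) is an incremental proximal method [5]. Kamilov, Bostan, and Unser [1] identified $f$ as the cost that it minimizes under diminishing step-sizes, with an analysis indicating the rate $\mathcal O(1/\sqrt t)$ after $t$ iterations. They asked whether acceleration in the manner of Nesterov's method and FISTA [6], [7] gives a better rate.

The obstacle is that a sweep is a composition of several proximal maps. A composition of two such maps is a proximal-gradient step, and its residual $\|\mathbf z-\mathrm T\mathbf z\|$ can be reduced to $\mathcal O(1/n^2)$ with $n$ evaluations [8]. From three maps on, the limit cycles have no variational characterization, even for projections [9]. To our knowledge, the best dimension-free bound has then been the $\mathcal O(1/n)$ of Halpern's iteration, which is optimal for general nonexpansive maps [10], [11].

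Momentum has been observed to destabilize ordered-subset methods [12], and it has been analyzed for smooth sums with steps that shrink with the horizon [13]. More is known about linear maps. A product of orthogonal projections has its numerical range in a sector with vertex $1$ [14], and conformal mapping turns such spectral information into polynomial acceleration [15]. These tools do not apply to the nonlinear map (3).

We show that a precise fraction of Nesterov's acceleration survives. The optimal exponent for the residual is $1+2/K$, which equals Nesterov's exponent at $K=2$ and tends to Halpern's as $K\to\infty$.

Optimality is meant among deterministic methods that call the sweep as a whole. Methods that recombine the individual shrinkages form a different class. For instance, applying them in parallel yields an $\mathcal O(1/n)$ gap in the cost [16], [17], and we do not improve on that figure.

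## II. Main Results

Throughout, $K\ge2$ and $\alpha=2/K$. Unless (2) is specified, the $R_k$ are arbitrary proper closed convex functions. Taking $\mathbf H=\mathbf 0$ thus covers every composition of $K$ proximal maps, including cyclic projections onto sets that need not intersect.

An *$n$-sweep method* starts from a point $\mathbf x^0$, evaluates $\mathrm T$ at no more than $n$ points, and returns a point $\widehat{\mathbf z}$. It may know $K,n,N,\gamma$, and a distance bound $D$, but it learns about the problem only through these evaluations. It is an *extrapolation method* if its queries and its output lie in the affine hull of $\mathbf x^0$ and the previous answers. Momentum, restarts, and Anderson acceleration applied to the sweep are all of this type.

**Theorem 1:** Assume that $\gamma\|\mathbf H\|^2\le1/2$ and that $\mathrm T$ has a fixed point within distance $D$ of $\mathbf x^0$. For each $n\ge1$, there is an $n$-sweep extrapolation method, with coefficients that depend only on $K$ and $n$, such that

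$$\|\widehat{\mathbf z}-\mathrm T\widehat{\mathbf z}\|\le\frac{C\,D}{n^{1+2/K}}.\tag{4}$$

The constant $C$ is absolute, and the method stores $\mathcal O(\log^2(Kn))$ vectors.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Given $K\ge2$, $n\ge1$, and $\gamma,D>0$, there is a dimension $N$ in which every deterministic $n$-sweep method started at $\mathbf 0$ has

$$\|\widehat{\mathbf z}-\mathrm T\widehat{\mathbf z}\|\ge\frac{c\,D}{n^{1+2/K}}\tag{5}$$

on some instance of each of the following kinds.

1. A problem (1)–(2) with orthogonal $\mathbf W_k$ and $\gamma\|\mathbf H\|^2\le1/2$, whose sweep has a unique fixed point, of norm $D$. For extrapolation methods, the $\mathbf W_k$ can be taken to be circular shifts of one transform. If $K$ is a power of two, that transform can be a Meyer wavelet transform.
2. Cyclic projections onto $K$ affine subspaces that share a point of norm $D$.

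In the instances of the first kind, $\mathbf H$ is a small multiple of the identity, the lowpass weight is zero, and the detail weight is large.

Theorem 1 is obtained by restarting the following iteration, which we call *fractional momentum*. Define the kernel

$$q_0=1,\qquad q_j=\frac14\prod_{i=1}^j\frac{i-1+\alpha}{i}\quad(j\ge1).\tag{6}$$

Let $a_j>0$ solve $a_j^2=\sum_{i=1}^jq_{j-i}a_i$, and put $S_n=a_1+\dots+a_n$. Starting from $\mathbf v^0$, compute for $j=1,\dots,n$

$$\mathbf z^j=\frac1{a_j^2}\Big(a_j\mathbf v^{j-1}+\sum_{i=1}^{j-1}q_{j-i}a_i\mathbf v^i\Big),\qquad \mathbf v^j=\mathbf v^{j-1}-a_j(\mathbf z^j-\mathrm T\mathbf z^j),\tag{7}$$

and return $\bar{\mathbf v}=S_n^{-1}\sum_{j=1}^na_j\mathbf v^j$.

With $q_j\equiv1$, this is a standard form of FISTA. With $q_j=0$ for $j\ge1$, it is plain cycle spinning. The kernel (6) lies between the two and decays like $j^{2/K-1}$. Without any restart, it improves the rate considered in [1] for every fixed $K$.

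**Theorem 3:** Assume that $\gamma\|\mathbf H\|^2\le1/2$, that each $R_k$ is $G$-Lipschitz, and that $f$ attains its minimum $f^*$ within distance $D$ of $\mathbf v^0$. Then (6)–(7) give

$$f(\bar{\mathbf v})-f^*\le\frac{8D^2}{\gamma K\,n^{1+2/K}}+\gamma KG^2.\tag{8}$$

In particular, for $\gamma=\min\{1/(2\|\mathbf H\|^2),\ \sqrt8\,D/(KGn^{1/2+1/K})\}$,

$$f(\bar{\mathbf v})-f^*\le\frac{6\,GD}{n^{1/2+1/K}}+\frac{16\|\mathbf H\|^2D^2}{K\,n^{1+2/K}}.\tag{9}$$

All proofs are in the Appendix. We do not claim that (9) is optimal.

The proofs use several known ideas. Summing convexity inequalities against a causal kernel is the multiplier technique of Zames and Falb [18], brought to optimization in [19]. The restarts adapt recursive regularization [20], [21]. The lower bound combines a Markov inequality of Szegő's type [22] with Nemirovsky's rotation argument [23]. The new step is in Lemmas 1 and 3, which show that a multiplier of order exactly $2/K$ is compatible with every composition of $K$ nonlinear proximal maps.

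## III. Examples

Two explicit calculations show where the exponent comes from and why ordinary momentum is too strong.

In the first, we compute the spectrum of a sweep. Let $K$ divide $N$. Fix a Meyer lowpass response $h\ge0$, meaning that $h$ is continuous, even, $2\pi$-periodic, equal to $1$ on $[-\pi/3,\pi/3]$, and satisfies $h(\omega)^2+h(\omega+\pi)^2=1$. Let $\varphi\in\mathbb R^N$ have the discrete Fourier transform $h(K\omega/2)$ for $|\omega|\le2\pi/K$, and zero elsewhere in $[-\pi,\pi]$.

Let $V$ be spanned by the translates of $\varphi$ by multiples of $K$, and let $\mathbf W$ be an orthogonal matrix whose first $N/K$ rows span $V$. For $K=2^\ell$, the transform of $\varphi$ equals $\prod_{j=0}^{\ell-1}h(2^j\omega)$, so $\mathbf W$ can be the $\ell$-level Meyer wavelet transform. Put $\mathbf W_k=\mathbf W\mathbf S^{-k}$, where $\mathbf S$ is the circular delay. Give the first $N/K$ rows the weight $0$ and the others the weight $\lambda$. Then

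$$\mathrm{prox}_{\gamma R_k}(\mathbf x)=\boldsymbol\Pi_k\mathbf x\qquad\text{whenever }\|\mathbf x\|\le\gamma\lambda,\tag{10}$$

where $\boldsymbol\Pi_k$ is the orthogonal projection onto $\mathbf S^kV$. Note that $\mathbf S^KV=V$.

Write $\mathbf e_\omega$ for the normalized complex exponentials and $\zeta=e^{2\pi\mathrm i/K}$. The complexification of $\mathbf S^kV$ has the orthonormal basis

$$\boldsymbol\phi_{\omega,k}=\sqrt{1-t}\,\mathbf e_\omega+\zeta^k\sqrt t\,\mathbf e_{\omega-2\pi/K},\qquad t=1-h(K\omega/2)^2,$$

where $\omega$ runs over the Fourier frequencies in $[0,2\pi/K)$. Hence $\boldsymbol\Pi_k\boldsymbol\phi_{\omega,k-1}=(1-t+t\bar\zeta)\boldsymbol\phi_{\omega,k}$. The restriction of $\boldsymbol\Pi_K\cdots\boldsymbol\Pi_1$ to $V$ is therefore normal. As $N\to\infty$, its eigenvalues become dense in

$$\Gamma=\{(1-t+t\bar\zeta)^K:0\le t\le1\}.\tag{11}$$

This curve also occurs in the study of Bargmann invariants [24]. It is the image of the boundary of a regular $K$-gon under $w\mapsto w^K$. The angle outside that polygon at a vertex is $(1+2/K)\pi$, which is the source of the exponent.

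In the second example, we take $\mathbf H=\mathbf 0$ in this model and use the limiting momentum coefficient $1$ of FISTA. If momentum is applied after each sweep, a mode with eigenvalue $\tau$ has the growth factors $\tau\pm\sqrt{\tau^2-\tau}$. For small $t$, these are

$$1\pm\mathrm i\sqrt{Kt(1-\bar\zeta)}+\mathcal O(t).$$

One of them lies outside the unit disc when $K\ge3$, since $\zeta$ is then not real.

If momentum is applied after each shift, the growth factors $\rho$ solve $(1-t)(\rho-1)^2+t(\rho-\bar\zeta)^2=0$. At $t=1/2$, one root has $|\rho|^2=1+\sin(2\pi/K)$. Both recursions are thus linearly unstable for $K\ge3$. This is a local statement, valid while (10) applies.

## IV. Conclusion and Future Work

We have determined, up to absolute constants, the dimension-free complexity of finding a fixed point of constant-step cycle spinning by deterministic black-box methods. The optimal method uses momentum of order $2/K$. The same momentum raises the exponent for the shift-averaged cost from $1/2$ to $1/2+1/K$ when the regularizers are Lipschitz.

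Two questions remain. Theorem 2 concerns the residual at a given step-size, and we do not know whether sweeps can reduce the cost faster than (9). It is also a worst-case statement. A particular wavelet, such as Haar's, might tolerate stronger momentum.

## V. Appendix

### A. Useful Facts from Convex Analysis

For a proper closed convex function $r$, the map $\mathrm{prox}_r$ is nonexpansive and is characterized by

$$\mathbf x=\mathrm{prox}_r(\mathbf z)\iff\mathbf z-\mathbf x\in\partial r(\mathbf x).\tag{12}$$

Two identities follow by substitution. First, for $\sigma>0$,

$$\mathrm{prox}_r\Big(\frac{\mathbf z+\sigma\mathbf c}{1+\sigma}\Big)=\mathrm{prox}_{(1+\sigma)r+\frac\sigma2\|\cdot-\mathbf c\|^2}(\mathbf z).\tag{13}$$

Second, let $\mathbf p'=\mathrm{prox}_r(\mathbf p)$ and $\tilde r(\mathbf u)=r(\mathbf p'+\mathbf u)-r(\mathbf p')-\langle\mathbf p-\mathbf p',\mathbf u\rangle$. Then

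$$\mathrm{prox}_r(\mathbf p+\mathbf u)=\mathbf p'+\mathrm{prox}_{\tilde r}(\mathbf u).\tag{14}$$

Here $\tilde r(\mathbf 0)=0$. If $r$ is $\sigma$-strongly convex, with $\sigma\ge0$, then $\tilde r(\mathbf u)\ge\frac\sigma2\|\mathbf u\|^2$.

### B. General Model

Let $\mathbf E=(\mathbf I-\gamma\mathbf H^T\mathbf H)^{1/2}$, whose eigenvalues lie in $[1/\sqrt2,1]$. As in the surrogate formulation of [4], step (3) is equivalent to

$$\mathbf E^2(\mathbf x_{k-1}-\mathbf x_k)\in\gamma\,\partial F_k(\mathbf x_k).\tag{15}$$

In the variable $\mathbf E\mathbf x$, the sweep therefore takes the form

$$\mathrm T=\mathrm{prox}_{r_K}\circ\dots\circ\mathrm{prox}_{r_1},\tag{16}$$

with $r_k=\gamma F_k\circ\mathbf E^{-1}$. Our methods only form linear combinations with fixed coefficients, so they commute with this change of variable. It thus suffices to prove Theorem 1 for (16), at the cost of a factor $\sqrt2$ in $C$.

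We also allow more general kernels in (7). For a probability measure $\nu\ne\delta_0$ on $[0,1]$ and for $|\xi|<1$, put

$$q(\xi)=\sum_{j\ge0}q_j\xi^j=\frac34+\frac14\int\frac{d\nu(s)}{1-s\xi},\qquad\mu(\xi)=\sum_{j\ge1}\mu_j\xi^j=1-\frac1{q(\xi)}.\tag{17}$$

Since $\operatorname{Re}q\ge3/4$, both functions are analytic in the unit disc. The kernel (6) is $q(\xi)=\frac34+\frac14(1-\xi)^{-\alpha}$. It corresponds to the $\mathrm{Beta}(\alpha,1-\alpha)$ law, or to $\delta_1$ if $K=2$.

Let $\mathbf Z(\mu)$ be the Hermitian $K\times K$ matrix with $1$ on the diagonal, $\mu$ everywhere above it, and $\bar\mu$ everywhere below it. We call a kernel (17) *admissible* if $\mathbf Z(\mu(\xi))\succeq0$ for all $|\xi|<1$.

### C. Main Technical Lemmas

**Lemma 1:** The kernel (6) is admissible.

*Proof:* We have $\mathbf Z(\mu(0))=\mathbf I$, and the disc is connected. It is therefore enough to show that $\mathbf Z(\mu(\xi))$ is never singular. Write $u=1/(1-\xi)$ and $w=u^\alpha$, so that $\operatorname{Re}u>1/2$ and $q=(3+w)/4$.

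For real $\xi$, the eigenvalues of $\mathbf Z$ are $1/q$ and $K-(K-1)/q$. Both are positive because

$$q>(3+2^{-\alpha})/4\ge1-(\ln2)/(2K)>1-1/K.$$

For nonreal $\xi$, we may assume $\operatorname{Im}\xi>0$. Put $\vartheta=\arg u\in(0,\pi/2)$ and $\psi=\arg w=2\vartheta/K$. Then $q$ and $\mu$ are not real. Adding a number $s$ to every entry of $\mathbf Z$ gives a determinant that is affine in $s$, and a matrix that is triangular for $s=-\mu$ and $s=-\bar\mu$. Interpolation at $s=0$ yields

$$\det\mathbf Z=\frac{\mu(1-\bar\mu)^K-\bar\mu(1-\mu)^K}{\mu-\bar\mu}=\frac{\operatorname{Im}\big(q^{K-1}(q-1)\big)}{|q|^{2K}\operatorname{Im}\mu}.$$

It remains to prove that the positive number

$$\chi=(K-1)\arg(3+w)+\arg(w-1)$$

is smaller than $\pi$.

Suppose first that $|w|\le3$. Then $\arg(3+w)\le\psi/2$, so the first term of $\chi$ is below $\vartheta$. Moreover,

$$w-1=\alpha(u-1)\int_0^1\big(1+s(u-1)\big)^{\alpha-1}ds,$$

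and the integrand has its argument in $[-\vartheta,0]$. Thus $\arg(w-1)\le\arg(u-1)$. Since $\operatorname{Im}(u(u-1))=(2\operatorname{Re}u-1)\operatorname{Im}u>0$, we have $\arg(u-1)<\pi-\vartheta$. Hence $\chi<\pi$.

Suppose next that $|w|>3$. Write $1/w=x-\mathrm iy$, with $0<x<1/3$ and $y>0$. Then

$$\chi=K\psi-(K-1)\arctan\frac{3y}{1+3x}+\arctan\frac y{1-x}\le K\psi<\pi,$$

because $3/(1+3x)\ge1/(1-x)$. ■

**Lemma 2:** For every kernel (17), we have $\mu_j\ge0$ and $\sum_j\mu_j\le1$, and the sequence $(a_j)$ is nondecreasing. If $\sum_{l=0}^{j-1}q_l\ge\kappa j^\alpha$ for all $j\le n$, then $S_n\ge\kappa n^{1+\alpha}/4$. In particular, the kernel (6) has $S_n\ge n^{1+\alpha}/16$.

*Proof:* The $q_j$ are positive and nonincreasing. The ratios $q_{j+1}/q_j$ are nondecreasing, by the Cauchy–Schwarz inequality for the moments of $\nu$ and because $q_0\ge1/4$. We recall Kaluza's argument [25]. The relations $q_j=\sum_{i=1}^j\mu_iq_{j-i}$ give $\mu_1=q_1$ and

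$$q_j\mu_{j+1}=\sum_{i=1}^j\mu_i\,(q_{j+1}q_{j-i}-q_jq_{j+1-i}).$$

By induction, every $\mu_j$ is nonnegative. Since $\mu(\xi)<1$ on $[0,1)$, their sum is at most $1$.

We have $a_j\ge1$ and $a_j^2-a_j=\sum_{l=1}^{j-1}q_la_{j-l}$. Another induction shows that $(a_j)$ is nondecreasing.

Let $\eta=\min_{i\le n}a_i/i^\alpha$ be attained at $i=j$. Then $S_i\ge\eta i^{1+\alpha}/2$ for all $i\le n$. Both $q_{j-i}$ and $a_i$ are nondecreasing in $i$, so Chebyshev's sum inequality gives

$$\eta^2j^{2\alpha}=a_j^2\ge\frac{S_j}j\sum_{l=0}^{j-1}q_l\ge\frac{\eta\kappa}2j^{2\alpha}.$$

Thus $\eta\ge\kappa/2$, which gives the bound on $S_n$. For (6), we have $\sum_{l=0}^{j-1}q_l\ge\frac14\prod_{i=1}^{j-1}(1+\alpha/i)\ge j^\alpha/4$, since $1+\alpha/i\ge(1+1/i)^\alpha$. ■

**Lemma 3:** Apply (7) to the map (16), with an admissible kernel. Put $\mathbf x_0^j=\mathbf z^j$ and $\mathbf x_k^j=\mathrm{prox}_{r_k}(\mathbf x_{k-1}^j)$. There are weights $b_j\ge0$, with sum $S_n$, such that $\bar{\mathbf v}=S_n^{-1}\sum_jb_j\mathbf x_K^j$ and

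$$\sum_{j=1}^nb_j\sum_{k=1}^K\big(r_k(\mathbf x_k^j)-r_k(\mathbf u)\big)\le\frac12\|\mathbf v^0-\mathbf u\|^2\tag{18}$$

for every $\mathbf u$ at which all the $r_k$ are finite.

*Proof:* For a scalar or vector sequence $s=(s_j)_{j\ge1}$, define

$$\Delta[s]_j=s_j-\sum_{i=1}^{j-1}\mu_{j-i}s_i.$$

The operator $\Delta$ inverts convolution with $q$. Put $A_j=a_j^2$, and take products of sequences termwise in $j$. From (7), we have $A_j\mathbf x_K^j=\sum_{i=1}^jq_{j-i}a_i\mathbf v^i$. Together with the definition of $a_j$, this gives

$$\Delta[A]_j=a_j,\qquad\Delta[A\mathbf x_K]_j=a_j\mathbf v^j.\tag{19}$$

Set $b_j=A_j(1-\sum_{l=1}^{n-j}\mu_l)$, which is nonnegative by Lemma 2. For every sequence $s$,

$$\sum_{j=1}^n\Delta[As]_j=\sum_{j=1}^nb_js_j.\tag{20}$$

Equations (19) and (20) prove the claims about $S_n$ and $\bar{\mathbf v}$.

To prove (18), translate the variable and add constants to the $r_k$, so that $\mathbf u=\mathbf 0$ and $r_k(\mathbf 0)=0$. Let $\mathbf g_k^j=\mathbf x_{k-1}^j-\mathbf x_k^j\in\partial r_k(\mathbf x_k^j)$. By (19),

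$$\Delta[A\mathbf x_k]_j=a_j\mathbf x_k^j+\sum_{i<j}\mu_{j-i}A_i(\mathbf x_k^j-\mathbf x_k^i).$$

All coefficients are nonnegative, so the subgradient inequality gives

$$\Delta[A\,r_k(\mathbf x_k)]_j\le\langle\mathbf g_k^j,\Delta[A\mathbf x_k]_j\rangle.\tag{21}$$

Put $\mathbf d_k^j=A_j\mathbf g_k^j$. We have $\mathbf x_k^j=\mathbf x_K^j+\sum_{l>k}\mathbf g_l^j$ and $a_j\sum_k\mathbf g_k^j=\mathbf v^{j-1}-\mathbf v^j$. Summing (21) over $k$ and using (19), we obtain

$$\begin{aligned}\sum_k\Delta[A\,r_k(\mathbf x_k)]_j&\le\langle\mathbf v^{j-1}-\mathbf v^j,\mathbf v^j\rangle+\frac1{A_j}\sum_{k<l}\langle\mathbf d_k^j,\Delta[\mathbf d_l]_j\rangle\\&=\frac12\|\mathbf v^{j-1}\|^2-\frac12\|\mathbf v^j\|^2-\frac{\Theta_j}{A_j},\end{aligned}\tag{22}$$

where

$$\begin{aligned}\Theta_j&=\frac12\Big\|\sum_k\mathbf d_k^j\Big\|^2-\sum_{k<l}\langle\mathbf d_k^j,\Delta[\mathbf d_l]_j\rangle\\&=\frac12\sum_k\|\mathbf d_k^j\|^2+\sum_{k<l}\sum_{i<j}\mu_{j-i}\langle\mathbf d_k^j,\mathbf d_l^i\rangle.\end{aligned}$$

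We claim that the partial sums of $(\Theta_j)$ are nonnegative. Fix $m\le n$ and put $\widehat{\mathbf d}_k(\omega)=\sum_{j=1}^m\mathbf d_k^je^{\mathrm ij\omega}$. By Lemma 2, the function $\mu$ is continuous on the closed disc, so $\mathbf Z(\mu(e^{\mathrm i\omega}))\succeq0$. Parseval's identity gives

$$\sum_{j=1}^m\Theta_j=\frac1{4\pi}\int_0^{2\pi}\sum_{k,l}\mathbf Z(\mu(e^{\mathrm i\omega}))_{kl}\;\widehat{\mathbf d}_k(\omega)^*\,\widehat{\mathbf d}_l(\omega)\,d\omega\ge0.$$

Since $1/A_j$ is positive and nonincreasing, summation by parts yields $\sum_{j=1}^n\Theta_j/A_j\ge0$. Summing (22) over $j$ and applying (20) proves (18). ■

**Lemma 4:** In the setting of Lemma 3, let $r_k$ be $\sigma_k$-strongly convex, with $\sigma_k\ge0$ and $\sigma=\sum_k\sigma_k>0$. If $\mathbf p$ is a fixed point of $\mathrm T$, then

$$\|\bar{\mathbf v}-\mathbf p\|^2\le\frac{\|\mathbf v^0-\mathbf p\|^2}{\sigma S_n}.$$

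*Proof:* Apply (14) at each point of the cycle through $\mathbf p$. This shows that $\mathbf u\mapsto\mathrm T(\mathbf p+\mathbf u)-\mathbf p$ has the form (16), with functions satisfying $\tilde r_k(\mathbf 0)=0$ and $\tilde r_k\ge\frac{\sigma_k}2\|\cdot\|^2$. Iteration (7) commutes with translations, so we may assume $\mathbf p=\mathbf 0$ and $r_k=\tilde r_k$.

Every proximal map now fixes $\mathbf 0$, and hence $\|\mathbf x_K^j\|\le\|\mathbf x_k^j\|$. Therefore $\sum_kr_k(\mathbf x_k^j)\ge\frac\sigma2\|\mathbf x_K^j\|^2$. The claim follows from (18) with $\mathbf u=\mathbf 0$ and Jensen's inequality. ■

The last lemma is a version of Szegő's inequality [22]. We include a proof to obtain a constant that does not depend on $K$.

**Lemma 5:** Every polynomial $P$ of degree at most $d\ge1$ satisfies $|P'(1)|\le51\,d^{1+\alpha}\max_\Gamma|P|$.

*Proof:* Normalize so that $\max_\Gamma|P|=1$. Put $Q(w)=P(w^K)$ and $m=Kd$. By (11) and the maximum principle, $|Q|\le1$ on the convex hull $\mathcal P$ of the $K$-th roots of unity.

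Let $\mathcal L$ be the closed lens of points from which the segment $[0,1]$ is seen under an angle of at least $\pi/2+\pi/K$. We check that $\mathcal L\subseteq\mathcal P$. For $K=2$, the lens is $[0,1]$. For $K\ge3$, the polygon is defined by $\operatorname{Re}(we^{-\mathrm i\vartheta})\le\cos(\pi/K)$, where $\vartheta\in[-\pi,\pi]$ runs over the odd multiples of $\pi/K$.

If $w\in\mathcal L$, the triangle $(0,1,w)$ has an angle of at most $\pi/2-\pi/K$ at $1$. This gives the two constraints with $|\vartheta|=\pi/K$. The point $w$ also lies in the disc with diameter $[0,1]$. For $|\vartheta|\ge3\pi/K$, it follows that $\operatorname{Re}(we^{-\mathrm i\vartheta})\le\cos^2(\vartheta/2)\le\cos(\pi/K)$.

Outside $\mathcal L$, we have $|\arg(1-1/w)|<(1+\alpha)\pi/2$. Define there

$$s=(1-1/w)^{1/(1+\alpha)},\qquad\Phi=\frac{1+s}{1-s}.$$

Since $\operatorname{Re}s>0$, the function $\Phi$ has no zeros. Its only pole is a simple one at infinity, and $|\Phi|\to1$ at the boundary of $\mathcal L$. The maximum principle gives $|Q|\le|\Phi|^m$ outside $\mathcal L$.

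Consider the circle $|w-1|=\frac12(2m)^{-1-\alpha}$. At its points outside $\mathcal L$, we have $|s|\le1/(2m)$. Thus $|Q|\le\big(\frac{2m+1}{2m-1}\big)^m\le3$ on the whole circle. Cauchy's estimate yields $K|P'(1)|=|Q'(1)|\le24(Kd)^{1+\alpha}$. Finally, $24K^{2/K}\le24e^{2/e}<51$. ■

### D. Proof of Theorem 1

We first prove (4) for the model (16) with the kernel (6), and then reduce the storage.

*The restarts.* Fix an integer $m\ge0$. Put $\mathrm T_0=\mathrm T$ and $\mathbf c_0=\mathbf x^0$. For $i=1,\dots,m$, define

$$\sigma_i=2^{i-m},\qquad\mathrm J_i\mathbf z=\frac{\mathbf z+\sigma_i\mathbf c_{i-1}}{1+\sigma_i},\qquad\mathrm T_i=\mathrm T_{i-1}\mathrm J_i.$$

Let $\mathbf c_i$ be the output of (7) applied to $\mathrm T_i$, started at $\mathbf c_{i-1}$ and run for $n_i=\lceil(576/\sigma_i)^{1/(1+\alpha)}\rceil$ steps. Each step costs one sweep. The method returns $\widehat{\mathbf z}=\mathrm J_1\cdots\mathrm J_m\mathbf c_m$.

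For $i\ge1$, the map $\mathrm T_i$ is a contraction, with a fixed point $\mathbf p_i$. By (13), it is again a composition of $K$ proximal maps, and its first function is $\sigma_i$-strongly convex. Lemma 2 gives $\sigma_iS_{n_i}\ge36$, so Lemma 4 yields

$$\|\mathbf c_i-\mathbf p_i\|\le\tfrac16\|\mathbf c_{i-1}-\mathbf p_i\|.\tag{23}$$

Let $\mathbf p_0$ be a fixed point of $\mathrm T$ with $\|\mathbf c_0-\mathbf p_0\|\le D$. Take $\mathbf c_{i-1}$ as the origin for the moment, and put $\theta=1/(1+\sigma_i)\ge1/2$. Since $\mathrm T_{i-1}$ is nonexpansive, $\|\mathbf p_i-\mathbf p_{i-1}\|\le\|\theta\mathbf p_i-\mathbf p_{i-1}\|$. Squaring gives $(1+\theta)\|\mathbf p_i\|^2\le2\langle\mathbf p_i,\mathbf p_{i-1}\rangle$, and therefore

$$\|\mathbf c_{i-1}-\mathbf p_i\|\le\tfrac43\|\mathbf c_{i-1}-\mathbf p_{i-1}\|.\tag{24}$$

By (23) and (24), we have $\|\mathbf c_i-\mathbf p_i\|\le(2/9)^iD$ and $\|\mathbf c_i-\mathbf c_{i-1}\|\le\frac{14}9(2/9)^{i-1}D$. Summing the second bound gives $\|\mathbf c_m-\mathbf c_{i-1}\|\le8\cdot4^{-i}D$. Now $\mathrm T\widehat{\mathbf z}=\mathrm T_m\mathbf c_m$, and the $\mathrm J_i$ are nonexpansive. Hence

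$$\begin{aligned}\|\widehat{\mathbf z}-\mathrm T\widehat{\mathbf z}\|&\le\sum_{i=1}^m\|\mathrm J_i\mathbf c_m-\mathbf c_m\|+\|\mathbf c_m-\mathrm T_m\mathbf c_m\|\\&\le\sum_{i=1}^m\sigma_i\|\mathbf c_m-\mathbf c_{i-1}\|+2\|\mathbf c_m-\mathbf p_m\|\le10\cdot2^{-m}D.\end{aligned}$$

Since $1/(1+\alpha)\ge1/2$, the total number of sweeps is at most $5(576\cdot2^m)^{1/(1+\alpha)}$. Choose the largest $m$ that requires at most $n$ sweeps, noting that $m=0$ requires none. Then $n<5(1152\cdot2^m)^{1/(1+\alpha)}$, which proves (4).

*The storage.* We approximate the kernel by a short sum of exponentials, a standard device [26], while preserving admissibility. We may assume $n\ge2$. Put $\rho=1-1/n$ and $d=\lceil\log_2(10Kn^2)\rceil$.

Cut $[0,1]$ at the points $1-2^{-l}$, for $1\le l\le\lceil\log_2n\rceil$. On each resulting interval, with midpoint $s_0$, we have $|s-s_0|\le(1-\rho s_0)/2$. For $|\xi|\le1$, the geometric series therefore approximates $s\mapsto1/(1-s\rho\xi)$ on that interval by a polynomial of degree less than $d$, with error at most $2n2^{-d}$.

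By Carathéodory's theorem, we can replace $\nu$ on each interval by a positive measure with at most $d$ atoms and the same moments of orders $0,\dots,d-1$. This gives a kernel of the form (17),

$$\tilde q(\xi)=\frac34+\frac14\sum_l\frac{\nu_l}{1-\rho s_l\xi},\qquad\sup_{|\xi|\le1}|\tilde q(\xi)-q(\rho\xi)|\le\frac1{10Kn},\tag{25}$$

with $\mathcal O(\log^2(Kn))$ terms.

By Lemma 1, each quadratic form of $\mathbf Z(\mu(\xi))$ is a nonnegative harmonic function of $\xi$. Harnack's inequality gives $\mathbf Z(\mu(\rho\xi))\succeq\frac{1-\rho}{1+\rho}\mathbf I\succeq\frac1{2n}\mathbf I$. Both kernels have modulus at least $3/4$, so replacing $q(\rho\xi)$ by $\tilde q(\xi)$ changes $\mathbf Z$ by at most $\frac{16K}9\cdot\frac1{10Kn}<\frac1{2n}$ in norm. Thus $\tilde q$ is admissible.

Cauchy's estimate and (25) give, for $j\le n$,

$$\sum_{l=0}^{j-1}\tilde q_l\ge\frac1e\sum_{l=0}^{j-1}q_l-\frac1{20}\ge\frac14\sum_{l=0}^{j-1}q_l\ge\frac{j^\alpha}{16}.$$

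The restart argument therefore applies to $\tilde q$, with $576$ replaced by $2304$. The convolution in (7) now needs one running sum per atom. Each map $\mathrm J_1\cdots\mathrm J_i$ is described by one scalar and one vector. ■

### E. Proof of Theorem 2

We use the model of Section III. For $\theta\in(1/2,1]$, let $\mathbf B=\theta^K\boldsymbol\Pi_K\cdots\boldsymbol\Pi_1$. Put $d=2n+2$.

*A hard affine map.* The polynomials of degree at most $d$ with $\max_\Gamma|P|=1$ form a compact set, so they are equicontinuous on the unit disc. Choose $N$ large. For all $\theta$ close enough to $1$, the eigenvalues $\tau$ of $\mathbf B|_V$ then satisfy $\max_\tau|P(\tau)|\ge\frac12\max_\Gamma|P|$ whenever $\deg P\le d$. By Lemma 5, every real such $P$ with $P'(1)=1$ has

$$\max_\tau|P(\tau)|\ge\delta:=\frac1{102\,d^{1+\alpha}}\ge\frac1{1632\,n^{1+\alpha}}.$$

The expression $\sum_\tau\pi_\tau|P(\tau)|^2$ is convex in $P$ and linear in the probability vector $\pi$. By the minimax theorem, one vector $\pi$ makes it at least $\delta^2$ for all these $P$.

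Since $\mathbf B|_V$ is real and normal, $V$ splits into orthogonal invariant subspaces, one for each pair $\{\tau,\bar\tau\}$. On each of them, $P(\mathbf B)$ multiplies norms by $|P(\tau)|$. Distributing the energy according to $\pi$ gives a vector $\mathbf p\in V$ with $\|\mathbf p\|=D$ and $\|P(\mathbf B)\mathbf p\|\ge\delta D$ for all these $P$.

Define

$$\mathbf c=(\mathbf I-\mathbf B)\mathbf p,\qquad\mathrm L\mathbf z=\mathbf B\mathbf z+\mathbf c,\qquad\mathcal K_j=\operatorname{span}\{\mathbf c,\mathbf B\mathbf c,\dots,\mathbf B^{j-1}\mathbf c\},$$

with $\mathcal K_0=\{\mathbf 0\}$. Suppose that $\mathbf z=Q(\mathbf B)\mathbf c$ with $\deg Q\le2n$. Then $\mathbf z-\mathrm L\mathbf z=P(\mathbf B)\mathbf p$, where $P(\tau)=(1-\tau)^2Q(\tau)-(1-\tau)$ has $P'(1)=1$. Consequently,

$$\|\mathbf z-\mathrm L\mathbf z\|\ge\delta D\qquad\text{for all }\mathbf z\in\mathcal K_{2n+1}.\tag{26}$$

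An extrapolation method applied to $\mathrm L$ returns a point of $\mathcal K_n$, so it is subject to (26).

*General deterministic methods.* The spaces $\mathcal K_0,\dots,\mathcal K_{2n+1}$ are strictly increasing. Otherwise, one of them would be invariant under $\mathbf B$ and contain $\mathbf c$. It lies in the range of the normal operator $(\mathbf I-\mathbf B)|_V$, on which that operator is injective. It would thus contain a solution of $(\mathbf I-\mathbf B)\mathbf z=\mathbf c$, contradicting (26).

We now follow [23], regarding the output as query number $n+1$. We construct orthogonal matrices $\mathbf U_j$, starting with $\mathbf U_0=\mathbf I$, such that the first $j$ queries to the map $\mathbf U_j\mathrm L\mathbf U_j^T$ satisfy $\mathbf z^i\in\mathbf U_j\mathcal K_{2i-1}$. Their answers then lie in $\mathbf U_j\mathcal K_{2j}$ and determine $\mathbf z^{j+1}$.

Because $\mathcal K_{2j+1}\ne\mathcal K_{2j}$, we can choose $\mathbf U_{j+1}$ equal to $\mathbf U_j$ on $\mathcal K_{2j}$ and such that $\mathbf z^{j+1}\in\mathbf U_{j+1}\mathcal K_{2j+1}$. This leaves the earlier answers unchanged. With $\mathbf U=\mathbf U_{n+1}$, inequality (26) shows that the output has a residual of at least $\delta D$ for $\mathbf U\mathrm L\mathbf U^T$. For extrapolation methods, we keep $\mathbf U=\mathbf I$.

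*Realization.* For $\theta=1$, the map $\mathbf U\mathrm L\mathbf U^T$ is the composition of the projections onto the affine subspaces $\mathbf U(\mathbf p+\mathbf S^kV)$. This proves part 2.

For part 1, consider the operator $\sum_{k=1}^K\theta^{K-k}\boldsymbol\Pi_K\cdots\boldsymbol\Pi_k$ on $V$. It is polynomial in $\theta$ and equals the identity at $\theta=0$, so it is invertible for all but finitely many $\theta$. In the construction above, choose $\theta<1$ outside this finite set. Let $\mathbf b\in V$ be the preimage of $\mathbf c$ under the operator.

Take $\mathbf H=\sqrt{(1-\theta)/\gamma}\,\mathbf I$, choose $\mathbf y$ with $\gamma\mathbf H^T\mathbf y=\mathbf U\mathbf b$, and use the transforms $\mathbf W_k\mathbf U^T$. Whenever (10) applies at all $K$ steps, the sweep equals $\mathbf U\mathrm L\mathbf U^T$.

Choose $\lambda$ so large that this happens at the finitely many queries made on $\mathbf U\mathrm L\mathbf U^T$, at the resulting output, and at $\mathbf U\mathbf p$. The method then behaves identically on the true sweep and has the same residual. The true sweep is a contraction, so $\mathbf U\mathbf p$ is its only fixed point. ■

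### F. Proof of Theorem 3

Consider one sweep (3), and put $\delta_l=\|\mathbf x_l-\mathbf x_{l-1}\|$. By (15) and $\mathbf E^2\succeq\frac12\mathbf I$,

$$F_l(\mathbf x_l)-F_l(\mathbf x_{l-1})\le-\frac{\delta_l^2}{2\gamma}.$$

The difference $F_k-F_l=R_k-R_l$ is $2G$-Lipschitz. For all $k$ and $l$, it follows that

$$F_k(\mathbf x_l)-F_k(\mathbf x_{l-1})\le2G\delta_l-\frac{\delta_l^2}{2\gamma}\le2\gamma G^2.$$

Summing over $l>k$ and averaging over $k$ gives

$$f(\mathbf x_K)\le\frac1K\sum_{k=1}^KF_k(\mathbf x_k)+\gamma KG^2.\tag{27}$$

Let $\mathbf x^*$ be a minimizer within distance $D$ of $\mathbf v^0$. Apply Lemma 3 in the variable $\mathbf E\mathbf x$, with $\mathbf u=\mathbf E\mathbf x^*$. By the convexity of $f$, inequality (27), and Lemma 2,

$$f(\bar{\mathbf v})-f^*\le\frac1{S_n}\sum_{j=1}^nb_j\big(f(\mathbf x_K^j)-f^*\big)\le\frac{D^2}{2\gamma KS_n}+\gamma KG^2\le\frac{8D^2}{\gamma Kn^{1+\alpha}}+\gamma KG^2.$$

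This is (8). Substituting the stated step-size gives (9). ■
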